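# A SHARP REGULARITY THRESHOLD FOR GENERIC SOLVABILITY OF SYMMETRIC MINIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaslavski proved that minimization is generically well-posed among the lower semicontinuous, or continuous, functions on a complete metric space which are bounded below and invariant under a continuous involution. We determine how much regularity of the objective function this theorem tolerates, genericity being understood with respect to uniform convergence. Let $\omega$ and $\sigma$ be concave moduli of continuity. In a Banach space of dimension at least two, generic existence holds among the invariant functions with modulus $\omega$, for all involutions with local modulus $O(\sigma)$, if and only if $\sigma=O(\omega)$ at zero. When this condition fails, we construct an involution for which a generic function of the class has no minimizer. In every infinite-dimensional Banach space we construct a continuous involution for which the functions possessing a minimizer form a $\sigma$-porous subset of the uniformly continuous invariant functions, even under a coercivity assumption.

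*2020 Mathematics Subject Classification.* 49J27, 54E52, 90C31.

*Key words and phrases.* Generic nonexistence, involution, modulus of continuity, porous set, well-posed problem.

## 1. Introduction

Let $(X,\rho)$ be a complete metric space and let $T:X\to X$ be a continuous involution, so that $T\circ T$ is the identity. A function $f$ on $X$ is *symmetric* if $f\circ T=f$. The real lower semicontinuous functions on $X$ which are bounded below form a complete metric space $\mathcal M_l$ with the metric
$$d(f,g)=\min\{1,\ \sup|f-g|\}.$$
We are concerned with the problem
$$f(x)\to\min,\quad x\in X,$$
for symmetric $f\in\mathcal M_l$. We call $f$ *well-posed* if it has a minimizer $x_f$ and $\rho(z_n,\{x_f,Tx_f\})\to0$ for every minimizing sequence $\{z_n\}$. A property is *generic* in a complete metric space if it holds outside a meager set.

Without symmetry, generic well-posedness is known for many classes of objective functions, including Lipschitz ones; see [2, 3, 7] and the survey [6]. Zaslavski established it for symmetric lower semicontinuous functions and for symmetric continuous functions in [11]. In [12] he obtained a general symmetric variational principle and applied it to four classes of problems, two of them with a growth condition. A porosity version appears in [13]. These theorems ask nothing of the involution beyond continuity. Invariant versions of Ekeland's principle, for compact groups of linear isometries, are studied in [4].

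The proofs in [11, 12] perturb $f$ by a multiple of $\min\{1,\rho(x,\bar x),\rho(Tx,\bar x)\}$. This perturbation is in general no more regular than $T$, so it may leave the classes of uniformly continuous, Hölder or Lipschitz functions. We show that for these classes the theorems themselves fail, and that generic existence can turn into generic nonexistence.

For example, let $X$ be a Banach space with $\dim X\ge2$, let $\alpha,\beta\in(0,1]$, and consider the symmetric $f\in\mathcal M_l$ with $|f(x)-f(x')|\le\|x-x'\|^\alpha$.

- If $\alpha\le\beta$, a generic such $f$ is well-posed for every locally $\beta$-Hölder involution (Theorem 3.1).
- If $\alpha>\beta$, there is a locally $\beta$-Hölder involution for which a generic such $f$ has no minimizer (Theorem 4.1).

The restriction on the dimension is necessary (Proposition 3.3). For uniformly continuous objective functions, generic existence under all continuous involutions characterizes the finite-dimensional Banach spaces (Theorem 4.2 and Corollary 4.3). In infinite dimensions our examples persist under the growth conditions of [12].

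It is known that generic existence can fail on domains which are not complete; see [8]. Our task is to produce such a failure from a single involution of a Banach space. The main observation is that, if $w$ is rough enough, a function $F(s,y)$ and its shear $F(s,y+w(s))$ can both be regular only if $F$ does not depend on $y$. In this way one involution forces all regular symmetric functions to be invariant under a whole flow. We use a planar flow whose orbit space branches densely. Foliations of this kind go back to Haefliger and Reeb [5], and ours is modelled on the coding of a tree by a continuous function, as in [1].

## 2. A generic nonexistence principle

All Banach spaces are real, and $B(x,r)$ denotes a closed ball. A *modulus* is a concave homeomorphism $\omega$ of $[0,\infty)$. It is subadditive and satisfies
$$\omega(Ct)\le C\omega(t)\quad(C\ge1),\qquad \min\{\tau,t\}\le\frac{\tau}{\omega(\tau)}\,\omega(t)\quad(\tau>0).\tag{2.1}$$

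A mapping between metric spaces *has modulus* $\omega$ if any two points at distance $t$ have images at distance at most $\omega(t)$. It is *$\omega$-regular at a point* if its restriction to some neighborhood of that point has modulus $C\omega$ for some $C>0$. It is *$\omega$-regular* if this holds at every point.

By (2.1), a bounded Lipschitz function has modulus $C\omega$ for some $C$. A uniformly continuous function is $\omega$-regular for some $\omega$: truncate its modulus of continuity at $1$, take the least concave majorant, and add $t$.

Put
$$\mathcal M_u(T)=\{f\in\mathcal M_l:\ f\circ T=f,\ f\text{ is uniformly continuous}\},$$
$$\mathcal M_\omega(T)=\{f\in\mathcal M_l:\ f\circ T=f,\ f\text{ has modulus }\omega\}.$$
These sets are closed in $\mathcal M_l$, contain the constants, and are stable under finite maxima. Let $\mathcal A$ be one of them.

An *upper class* in $\mathcal A$ is a nonempty closed set $\mathcal K\subset\mathcal A$ such that $f\in\mathcal K$, $g\in\mathcal A$ and $g\ge f$ imply $g\in\mathcal K$. The space $\mathcal A$ is an upper class. So are the following sets, whenever they are nonempty:

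- the functions in $\mathcal A$ which majorize a given function;
- the *coercive* functions in $\mathcal A$, that is, those which tend to $\infty$ with the distance from a fixed point.

Our counterexamples will satisfy the following hypothesis.

**(N)** There are sets $K_1,K_2,\dots$ covering $X$ with this property. For every $f\in\mathcal A$, every $a>\inf f$ and every $n$, there exist a bounded symmetric Lipschitz function $b:X\to[0,\infty)$ vanishing on $K_n$ and a point $\bar x$ with $f(\bar x)<a$ and $b(\bar x)>0$.

**Theorem 2.1.** *Suppose that (N) holds and let $\mathcal K$ be an upper class in $\mathcal A$. Then the functions in $\mathcal K$ which have a minimizer form a meager subset of $\mathcal K$. If $\mathcal A=\mathcal M_u(T)$, this subset is $\sigma$-porous.*

Here a set is *porous* if, for some $\kappa>0$, every ball of radius $r\le1$ contains a ball of radius $\kappa r$ which misses the set. It is *$\sigma$-porous* if it is a countable union of porous sets.

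*Proof.* The sets
$$\mathcal U_n=\{f\in\mathcal K:\ \inf f<\inf\nolimits_{K_n}f\}$$
are open in $\mathcal K$, and a function belonging to all of them has no minimizer.

Let $f\in\mathcal K$, $r\in(0,1]$ and $m=\inf f$. Take $b$ and $\bar x$ from (N) with $a=m+r/4$. For $\lambda>0$ set
$$\bar f=\max\{f,\ m+r/2-\lambda b\}.$$
Then $f\le\bar f\le f+r/2$. Moreover, $\bar f\ge m+r/2$ on $K_n$, while $\bar f(\bar x)<m+r/2$. For small $\lambda$ we have $\bar f\in\mathcal A$, and hence $\bar f\in\mathcal U_n$. Thus $\mathcal U_n$ is dense.

If $\mathcal A=\mathcal M_u(T)$, every $\lambda>0$ is allowed. The choice $\lambda=r/b(\bar x)$ gives $\bar f(\bar x)<m+r/4$. The ball of radius $r/8$ about $\bar f$ in $\mathcal K$ then lies in $\mathcal U_n$ and within distance $r$ of $f$. Hence $\mathcal K\setminus\mathcal U_n$ is porous. $\square$

The word "meager" cannot be replaced by "nowhere dense", because $\max\{f,a\}$ has a minimizer for every $a>\inf f$.

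## 3. The first result

We begin with the positive side of the threshold.

**Theorem 3.1.** *Let $T$ be a continuous involution of a complete metric space.*

(i) *If $T$ is $\omega$-regular at each point of a dense set, then a generic $f\in\mathcal M_\omega(T)$ is well-posed.*

(ii) *If $T$ is uniformly continuous near each point of a dense set, then a generic $f\in\mathcal M_u(T)$ is well-posed.*

We use the following special case of [12, Theorem 2.1]. Hypothesis (H) of that theorem is satisfied by a small open ball about $\bar f$.

**Lemma 3.2.** *Let $\mathcal A\subset\mathcal M_l$ be a closed set of symmetric functions. Suppose that for all $f\in\mathcal A$ and $\gamma>0$ there are $\bar f\in\mathcal A$, $\bar x\in X$ and $\delta>0$ such that $d(f,\bar f)\le\gamma$ and*
$$\bar f(z)\le\inf\bar f+\delta\quad\Longrightarrow\quad\rho(\bar x,\{z,Tz\})\le\gamma .$$
*Then a generic $f\in\mathcal A$ is well-posed.*

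*Proof of Theorem 3.1.* (i) Let $f\in\mathcal M_\omega(T)$ and $\gamma>0$. Since $f$ is continuous and $T$ is a homeomorphism, there are $\bar x\in X$ and $s,C>0$ such that $f(\bar x)<\inf f+\gamma/2$ and $T$ has modulus $C\omega$ on $B(T\bar x,2s)$. Choose $r\in(0,\gamma/2)$ with $T(B(\bar x,r))\subset B(T\bar x,s)$.

The bounded function $\min\{r,\rho(Tx,\bar x)\}$ equals $r$ outside $B(T\bar x,s)$. Two points at distance at most $s$ either both lie outside this ball or both lie in $B(T\bar x,2s)$. So this function has modulus $C'\omega$ on $X$ for some $C'$. Consequently, for small $\lambda\in(0,1]$, the symmetric function
$$b(x)=\lambda\min\{r,\ \rho(x,\bar x),\ \rho(Tx,\bar x)\}$$
has modulus $\omega$.

Put $\bar f=\max\{f,f(\bar x)+b\}$. Then $\bar f\in\mathcal M_\omega(T)$, $d(f,\bar f)\le\gamma$ and $\inf\bar f=f(\bar x)$. Lemma 3.2 applies with $\delta=\lambda r/2$.

(ii) Choose $\bar x$ and $s$ in the same way, with $T$ uniformly continuous on $B(T\bar x,2s)$. The same argument shows that $b$ and $\bar f$ are uniformly continuous. $\square$

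On the line, generic existence needs no regularity of $T$.

**Proposition 3.3.** *For every continuous involution $T$ of $\mathbb R$ and every modulus $\omega$, a generic $f\in\mathcal M_\omega(T)$ has a minimizer.*

*Proof.* Theorem 3.1 covers the identity. Any other $T$ is decreasing, and we may suppose that $T0=0$. Given $f\in\mathcal M_\omega(T)$ and $\gamma>0$, choose $x_0\ge0$ with $f(x_0)<\inf f+\gamma$.

If all members of $\mathcal M_\omega(T)$ are constant on $[x_0,\infty)$, they all have a minimizer in $[0,x_0]$, and we are done. Otherwise take $g\in\mathcal M_\omega(T)$ and $x_1>x_0$ with $g(x_1)\ne g(x_0)$. Let $b$ equal $0$ on $[Tx_0,x_0]$, equal $|g-g(x_0)|$ on $[Tx_1,Tx_0]\cup[x_0,x_1]$, and equal $|g(x_1)-g(x_0)|$ elsewhere. This function is bounded and symmetric and has modulus $2\omega$.

For small $\lambda>0$, the function $\bar f=\max\{f,f(x_0)+\lambda b\}$ belongs to $\mathcal M_\omega(T)$ and is within $2\gamma$ of $f$. Its infimum outside $[Tx_1,x_1]$ exceeds $\bar f(x_0)$. Hence every continuous function sufficiently close to $\bar f$ has a minimizer. $\square$

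## 4. The second and third results

In this section $X$ is a Banach space, $I$ is its identity operator, and $S\neq I$ is a bounded linear involution of $X$. For instance, $S$ may be $-I$ or a reflection in a hyperplane. A *conjugate* of $S$ is a mapping $h^{-1}Sh$, where $h$ is a homeomorphism of $X$. Every conjugate is a continuous involution.

**Theorem 4.1.** *Let $\dim X\ge2$, let $\epsilon>0$, and let the moduli $\omega,\sigma$ satisfy*
$$\limsup_{t\to0}\sigma(t)/\omega(t)=\infty.\tag{4.1}$$
*Then $S$ has a conjugate $T$ with the following properties.*

(a) *The mapping $T-S$ has modulus $\epsilon\sigma$, and $\|Tx-Sx\|\le\epsilon$ for all $x$.*

(b) *In $\mathcal M_\omega(T)$, and in each of its upper classes, a generic function has no minimizer.*

(c) *If $\dim X=\infty$, then $\mathcal M_\omega(T)$ contains coercive functions.*

**Theorem 4.2.** *Let $\dim X=\infty$ and $\epsilon>0$. Then $S$ has a conjugate $T$ with the following properties.*

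(a) *$\|Tx-Sx\|\le\epsilon$ for all $x$.*

(b) *In $\mathcal M_u(T)$, and in each of its upper classes, the functions which have a minimizer form a $\sigma$-porous set.*

(c) *For every modulus $\omega$, the space $\mathcal M_\omega(T)$ contains coercive functions, and in each of its upper classes a generic function has no minimizer.*

Theorems 3.3, 4.1, 4.2 and 6.1 of [12] deal with functions which are bounded below, are coercive, or majorize a given coercive function. The strong topology in each of them is that of uniform convergence. By our Theorem 4.2, none of the four remains true for uniformly continuous objective functions, in any infinite-dimensional Banach space.

**Corollary 4.3.** *Let $X$ be a Banach space.*

(i) *Let $\dim X\ge2$ and let $\omega,\sigma$ be moduli. Generic existence of a minimizer holds in $\mathcal M_\omega(T)$ for every $\sigma$-regular involution $T$ if and only if $\limsup_{t\to0}\sigma(t)/\omega(t)<\infty$.*

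(ii) *Generic existence of a minimizer holds in $\mathcal M_u(T)$ for every continuous involution $T$ if and only if $\dim X<\infty$.*

*Both statements remain true with well-posedness in place of existence.*

*Proof.* If the upper limit is finite, every $\sigma$-regular mapping is $\omega$-regular. If $\dim X<\infty$, every continuous mapping is uniformly continuous on balls. Sufficiency therefore follows from Theorem 3.1. Necessity follows from Theorems 4.1 and 4.2 with $S=-I$. $\square$

## 5. Auxiliary results

Put $Q=(0,1)\times(0,\infty)$ and write $p=(s,y)$ for points of the plane.

**Lemma 5.1.** *There exist a continuous function $g:[0,1]\to[0,1]$ and a $C^\infty$ function $u:Q\to(0,1)$ such that:*

(i) *$g(0)=g(1)=0$, and $g$ is monotone on no interval;*

(ii) *$\partial_yu>0$, $\lim_{y\to0}u(s,y)=0$ and $\lim_{y\to\infty}u(s,y)=g(s)$;*

(iii) *the extension of $u$ by zero is Lipschitz on $\mathbb R^2$.*

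*Proof.* Take a measurable $1$-periodic set $A\subset\mathbb R$ such that both $A$ and its complement meet every interval in positive measure [9]. Let $m_0$ be the measure of $A\cap[0,1]$. Fix $N>1/\min\{m_0,1-m_0\}$ and put
$$G(\xi)=-|\xi|-N+N\int_0^\xi(1_A(t)-m_0)\,dt .$$
This function is Lipschitz with constant $L=N+1$, and $G(\xi)\le-|\xi|$. Its derivative is positive almost everywhere on $A$ and negative almost everywhere off $A$. So $G$ is monotone on no interval.

Let $\eta$ be a smooth probability density supported in $[-1,1]$. For $y>0$ put
$$U(\xi,y)=\int G(\xi+t/y)\,\eta(t)\,dt-2L/y .$$
Then $U$ is smooth, and
$$|\partial_\xi U|\le L,\qquad Ly^{-2}\le\partial_yU\le3Ly^{-2},\qquad -3L/y\le U(\xi,y)-G(\xi)\le -L/y .$$

With $\xi(s)=\log(s/(1-s))$, define $g(s)=e^{G(\xi(s))}$, $g(0)=g(1)=0$ and $u(s,y)=e^{U(\xi(s),y)}$. Properties (i) and (ii) follow. Since $e^{-|\xi(s)|}\le4s(1-s)=4/\xi'(s)$, we have
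$$u\le4s(1-s)e^{-L/y},\qquad|\partial_su|\le4L,\qquad \partial_yu\le3Ly^{-2}e^{-L/y}.$$
Thus $u$ has bounded gradient on the convex set $Q$ and tends to zero at $\partial Q$. This gives (iii). $\square$

The components of the level sets of $u$ in $Q$ will be called *leaves*. The mapping $(s,y)\mapsto(s,u(s,y))$ is a diffeomorphism of $Q$ onto
$$\Gamma=\{(s,c):\ 0<s<1,\ 0<c<g(s)\}.$$
It carries the leaves onto the maximal horizontal intervals in $\Gamma$.

**Lemma 5.2.** *Let $F:Q\to\mathbb R$ be continuous and constant on leaves, let $a>\inf F$, and let $n\ge1$. Then there is a bounded Lipschitz function $b_0:\mathbb R^2\to[0,\infty)$ which is constant on leaves, vanishes outside $(0,1)\times(n,\infty)$, and is positive at some point where $F<a$.*

*Proof.* Let $\tilde F$ be the function on $\Gamma$ corresponding to $F$. Choose $s_0$ and $0<c_1<c_2<g(s_0)$ such that
$$\tilde F(s_0,c)<a\quad\text{for all }c\in[c_1,c_2].\tag{5.1}$$
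Let $s_1<s_2$ be the first points to the right of $s_0$ at which $g$ equals $c_2$ and $c_1$, respectively. Put
$$m(s)=\min_{[s_0,s]}g,\qquad O=\{s\in(s_1,s_2):\ g(s)>m(s)\}.$$
The open set $O$ is dense in $(s_1,s_2)$, since $m$ is monotone and $g$ is monotone on no interval.

On the closure of a component $J$ of $O$, the function $m$ has a constant value $c_J\in[c_1,c_2]$. We have $g>c_J$ in $J$ and $g=c_J$ at both endpoints of $J$. If there were only finitely many components, $m$ would be constant on $[s_1,s_2]$, whereas $m(s_1)=c_2$ and $m(s_2)=c_1$. So there are arbitrarily short components.

The number $\delta=\min\{g(s)-u(s,n):s\in[s_1,s_2]\}$ is positive. Choose $J$ so short that $g<c_J+\delta$ on $J$, and define
$$b_0(s,y)=\begin{cases}\max\{u(s,y)-c_J,\,0\},&s\in J,\ y>0,\\0,&\text{otherwise}.\end{cases}$$
This function is Lipschitz by Lemma 5.1(iii), because $u<c_J$ over the endpoints of $J$. For $s\in J$ and $0<y\le n$ we have $u(s,y)\le g(s)-\delta<c_J$, so $b_0$ vanishes for $y\le n$. A leaf of level $c>c_J$ lies over an interval which is either contained in $J$ or disjoint from $J$. Hence $b_0$ is constant on leaves.

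Finally, fix $s\in J$. For $0<c<c_J$ the segment $[s_0,s]\times\{c\}$ lies in $\Gamma$, so $\tilde F(s,c)=\tilde F(s_0,c)$. Both $(s,c_J)$ and $(s_0,c_J)$ belong to $\Gamma$. By continuity and (5.1), $\tilde F(s,c_J)<a$. Therefore $\tilde F(s,c)<a$ for some $c\in(c_J,g(s))$, and $b_0$ is positive at the corresponding point of $Q$. $\square$

We now realize the leaves as orbits. Let $\{\zeta_j\}_{j\ge1}$ be a locally finite smooth partition of unity on $Q$ with compact supports. Put
$$V=\sum_j\epsilon_j\zeta_j\cdot(\partial_yu,-\partial_su),$$
where $\epsilon_j>0$ is so small that the $j$th term is $2^{-j}$-Lipschitz on $\mathbb R^2$. The field $V$ is $1$-Lipschitz and vanishes exactly outside $Q$. In particular $|V|\le1$. The orbits of its flow $\varphi_t$ in $Q$ are the leaves. By Gronwall's inequality,
$$|\varphi_tp-\varphi_tp'|\le e^{|t|}|p-p'|,\qquad|\varphi_tp-p|\le(e^{|t|}-1)|V(p)|.\tag{5.2}$$

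Let $Z$ be a Banach space, possibly $\{0\}$, with open unit ball $B_Z$. Give $E=Z\times\mathbb R^2$ the norm $\|z\|+|p|$, and put
$$D=B_Z\times Q,\qquad\chi(z,p)=1-\|z\|,\qquad\varphi_t(z,p)=(z,\varphi_tp).$$
A function which is constant on the orbits is called a *first integral*. For a continuous first integral $w:\overline D\to[-1,1]$ define the shear
$$k_w(q)=\varphi_{w(q)}(q).$$
It is a homeomorphism of $\overline D$ which preserves $D$, and its inverse is $k_{-w}$.

**Lemma 5.3.** *Suppose that $w$ is $\omega$-regular at no point of $D$. If $F:D\to\mathbb R$ and $F\circ k_w$ are both $\omega$-regular, then $F$ is a first integral.*

*Proof.* Fix $q\in D$ and $R>0$. There are $q_j,q_j'\to q$ such that
$$\Delta_j:=w(q_j)-w(q_j')>j\,\omega(\delta_j),\qquad\text{where }\delta_j=\|q_j-q_j'\|.$$
Since $w$ is continuous, $\Delta_j\to0$.

Cover the compact arc $\{\varphi_tq:|t|\le R+1\}$ by finitely many open sets on which both functions have a multiple of $\omega$ as a modulus. Using a Lebesgue number of this cover, (5.2) and (2.1), we find $C$ such that, for all large $j$ and all $|t|\le R+1$,
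$$|F(\varphi_tq_j)-F(\varphi_tq_j')|\le C\omega(\delta_j),\qquad|F(k_w\varphi_tq_j)-F(k_w\varphi_tq_j')|\le C\omega(\delta_j).\tag{5.3}$$

Let $t\in[0,R]$ and $t'=t-w(q_j')$. As $w$ is a first integral,
$$k_w\varphi_{t'}q_j=\varphi_{t+\Delta_j}q_j,\qquad k_w\varphi_{t'}q_j'=\varphi_tq_j'.$$
The second inequality of (5.3) at $t'$ and the first at $t$ give
$$|F(\varphi_{t+\Delta_j}q_j)-F(\varphi_tq_j)|\le2C\omega(\delta_j)\le2C\Delta_j/j .$$
Put $N_j=\lfloor R/\Delta_j\rfloor$ and sum over $t=0,\Delta_j,\dots,(N_j-1)\Delta_j$. We obtain
$$|F(\varphi_{N_j\Delta_j}q_j)-F(q_j)|\le2CR/j .$$
Letting $j\to\infty$ yields $F(\varphi_Rq)=F(q)$. $\square$

When $\dim Z=\infty$, we use Riesz's lemma to fix unit vectors $e_0,e_1,\ldots\in Z$ with
$$\operatorname{dist}(e_n,\operatorname{span}\{e_0,\dots,e_{n-1}\})\ge1/2 .\tag{5.4}$$

**Lemma 5.4.** *In each of the following cases there is a continuous first integral $w$ on $\overline D$ with $|w|\le\chi$ and with the stated properties.*

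(i) *If (4.1) holds, $w$ has modulus $C\sigma$ for some $C$ and is $\omega$-regular at no point of $D$.*

(ii) *If $\dim Z=\infty$, $w$ is uniformly continuous on no ball contained in $D$.*

*Proof.* (i) The functions $W:[0,1]\to[-1,1]$ with modulus $\sigma$ form a convex set which is complete in the uniform metric. Given an interval $J$ with rational endpoints and an integer $n\geq1$, those $W$ which have modulus $n\omega$ on $J$ form a closed subset.

This subset has empty interior. Indeed, if $W$ belongs to it, $c_0\in J$ and $\lambda\in(0,1)$, then by (4.1) the function
$$(1-\lambda)W(c)+\lambda\min\{1,\sigma(|c-c_0|)\}$$
does not. Baire's theorem gives a function $W$ with modulus $\sigma$ which is $\omega$-regular at no point.

Put $w(z,p)=(1-\|z\|)W(u(p))$. It has modulus $C\sigma$ for some $C$. Since $y\mapsto u(s,y)$ has a locally Lipschitz inverse, $w$ is $\omega$-regular at no point of $D$.

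(ii) For a bounded continuous function $W$ on $Z$ and a ball $B$, put
$$\nu(W,B)=\lim_{t\to0}\ \sup\{|W(z)-W(z')|:\ z,z'\in B,\ \|z-z'\|\le t\}.$$
This is a seminorm in $W$, bounded by $2\sup|W|$. By (5.4), the function
$$\theta(z)=\sum_{j\ge0}\max\{0,\ 1-(j+8)\|z-e_j\|\}$$
is continuous, takes values in $[0,1]$, vanishes for $\|z\|\ge9/8$, and satisfies $\nu(\theta,B(0,2))=1$.

Fix $r>0$ and a maximal set $\{z_i\}\subset Z$ with mutual distances at least $5r$. The balls $B_i=B(z_i,2r)$ are at least $r$ apart, and every ball of radius $7r$ contains one of them. Given $W$ and $\lambda>0$, add to $W$ the function $2\lambda\theta((z-z_i)/r)$ for every $i$ with $\nu(W,B_i)<\lambda$. The result is continuous, is within $2\lambda$ of $W$, and has $\nu\ge\lambda$ on every $B_i$. Hence the open set
$$\{W:\ \inf\nolimits_{z\in Z}\nu(W,B(z,7r))>0\}$$
is dense in the space of bounded continuous functions.

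By Baire's theorem, some $W$ belongs to these sets for all $r=1/n$. It is uniformly continuous on no ball. Rescale it so that $|W|\le1$ and put $w(z,p)=(1-\|z\|)W(z)$. $\square$

## 6. Proofs of Theorems 4.1 and 4.2

Since $S\ne I$, there is $\ell_0\in X^*$ such that $\ell=\ell_0\circ(I-S)$ is nonzero. Then $\ell\circ S=-\ell$. Thus $S$ interchanges the half-space $H=\{\ell>0\}$ with $-H$.

Fix a Banach space $Z$ and a linear isomorphism $\Lambda:E\to X$. If $\dim X=\infty$, take for $Z$ a closed subspace of codimension two. If $\dim X<\infty$, take $Z=\mathbb R^{\dim X-2}$ with the maximum norm, and choose $\Lambda$ so that $\ell(\Lambda(z,s,y))=y$.

A *tube* is an open set $\Omega\subset X$ together with a Lipschitz mapping $\Phi:\overline D\to X$ such that $\Phi(D)=\Omega$ and, for some $\kappa\in(0,1]$,
$$\|\Phi q-\Phi q'\|\ge\kappa\min\{1,\|q-q'\|\},\qquad q,q'\in\overline D.\tag{6.1}$$
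Then $\Phi$ is a homeomorphism onto $\overline\Omega$, and $\Phi(\partial D)=\partial\Omega$.

**Lemma 6.1.** *There is a family of pairwise disjoint tubes $\Omega_i\subset H$ whose union is dense in $H$. If $\dim X=\infty$, it can be chosen together with a coercive $1$-Lipschitz function $\psi:X\to[0,\infty)$ which satisfies $\psi\circ S=\psi$ and is constant on each $\Omega_i$.*

*Proof.* If $\dim X<\infty$, take the sets $\Lambda(D+(2j,n,0))$ with $j\in\mathbb Z^{\dim X-2}$ and $n\in\mathbb Z$.

Let $\dim X=\infty$. We first construct a bounded tube. Define a bounded $48$-Lipschitz curve in $Z$ by
$$v(n+t)=24\big((1-t)e_n+te_{n+1}\big),\qquad n=0,1,\dots,\quad t\in[0,1).$$
If $y=n+t$ and $0\le y'\le y-2$, then $v(y')\in\operatorname{span}\{e_0,\dots,e_{n-1}\}$. By (5.4),
$$\|v(y)-v(y')\|\ge24\max\{t/2,\ (1-t)/2-t\}\ge3 .$$

Define $\Phi_0:\overline D\to E$ by
$$\Phi_0(z,s,y)=\big(z+v(y),\ (1+s)\cos y,\ (1+s)\sin y\big).$$
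This mapping is bounded and Lipschitz, and on $D$ it is a local homeomorphism into $E$. Let $\delta=\|\Phi_0q-\Phi_0q'\|$. If $|y-y'|\ge2$, then $\delta\ge3-2=1$. If $|y-y'|\le2$, the planar component gives $|s-s'|\le\delta$ and $|y-y'|\le2\delta$. The first component then gives $\|z-z'\|\le97\delta$, so that $\|q-q'\|\le100\delta$. Thus $\Lambda\Phi_0$ defines a bounded tube. By scaling and translation, every nonempty open set contains a tube.

Let $A\subset\mathbb R$ be a closed, nowhere dense, $1$-periodic set of positive measure. Put
$$\psi(x)=(1+\|S\|)^{-1}\operatorname{meas}\big(A\cap[0,\|x\|+\|Sx\|]\big).$$
This function is coercive, $1$-Lipschitz and $S$-invariant. It is locally constant on the set $\{x\in H:\|x\|+\|Sx\|\notin A\}$, which is open and dense in $H$. Take a maximal family of disjoint tubes in this set. Their union is dense in $H$, and $\psi$ is constant on each of them because tubes are connected. $\square$

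For a mapping $F$ from $\overline D$ to a normed space, let $F^\Phi$ equal $F\circ\Phi^{-1}$ on $\Omega$ and $0$ on $X\setminus\Omega$.

**Lemma 6.2.** *If $F$ has modulus $\mu$ and vanishes on $\partial D$, then $F^\Phi$ has modulus $2\mu/\kappa$.*

*Proof.* Every point of $D$ is within distance $1$ of $\partial D$, so $\|F\|\le\mu(1)$. By (6.1) and (2.1),
$$\|F(q)-F(q')\|\le2\mu(\min\{1,\|q-q'\|\})\le2\kappa^{-1}\mu(\|\Phi q-\Phi q'\|).$$
This is the required estimate on $\overline\Omega$. If $x\in\Omega$ and $x'\notin\Omega$, replace $x'$ by a point of $\partial\Omega$ on the segment $[x,x']$. $\square$

We prove both theorems together. Take $w$ from Lemma 5.4(i) for Theorem 4.1, and from Lemma 5.4(ii) for Theorem 4.2. Let $(\Omega_i,\Phi_i)$ be the tubes of Lemma 6.1. Denote by $L_i$ the Lipschitz constant of $\Phi_i$, and put $\epsilon_0=\epsilon/(4\|S\|)$.

**Step 1. The homeomorphism.** For numbers $\tau_i\in(0,1]$ to be chosen, define a bijection $h$ of $X$ by
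$$h=\Phi_i\circ k_{\tau_iw}\circ\Phi_i^{-1}\ \text{ on }\Omega_i,\qquad h=I\ \text{ outside }\textstyle\bigcup_i\Omega_i .$$
With $P_i^\pm=\Phi_i\circ k_{\pm\tau_iw}-\Phi_i$ we have
$$h^{\pm1}-I=\sum_i(P_i^\pm)^{\Phi_i},\tag{6.2}$$
and at each point at most one term is nonzero.

On $\overline D$ the functions $\chi$ and $|V|$ are $1$-Lipschitz with values in $[0,1]$. At each point of $\partial D$ one of them vanishes. By (5.2), for $q=(z,p)\in\overline D$ and $q'\in\partial D$,
$$\|P_i^\pm(q)\|\le2L_i\tau_i\,\chi(q)|V(p)|\le2L_i\tau_i\min\{1,\|q-q'\|\}.\tag{6.3}$$
In view of (6.1), we can take $\tau_i$ so small that
$$\|h^{\pm1}x-x\|\le\min\{\epsilon_0,\ \operatorname{dist}(x,X\setminus\Omega_i)\},\qquad x\in\Omega_i.\tag{6.4}$$
The mappings $h^{\pm1}$ are continuous in each tube. If $x_0$ lies in no tube, (6.4) gives $\|h^{\pm1}x-x\|\le\|x-x_0\|$ for all $x$, so they are continuous at $x_0$ too. Hence $h$ is a homeomorphism.

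For Theorem 4.1 we impose one more condition on $\tau_i$. Let $t=\|q-q'\|$. Since $|V|\le1$ and $w$ has modulus $C\sigma$, (5.2) gives
$$\|k_{\pm\tau_iw}q-k_{\pm\tau_iw}q'\|\le3t+C\tau_i\sigma(t).$$
Combining this with (6.3) and (2.1), we get
$$\|P_i^\pm(q)-P_i^\pm(q')\|\le L_i\min\{4\tau_i,\ 4t+C\tau_i\sigma(t)\}\le L_i\Big(\frac{4\tau_i}{\sigma(\tau_i)}+C\tau_i\Big)\sigma(t).$$
The ratio $\sigma(\tau)/\tau$ is nonincreasing. It is unbounded, by (4.1) and the inequality $\omega(\tau)\ge\omega(1)\tau$ for $\tau\le1$. So $\tau/\sigma(\tau)\to0$ as $\tau\to0$.

By Lemma 6.2, we may therefore take $\tau_i$ so small that $(P_i^\pm)^{\Phi_i}$ has modulus $\epsilon_0\sigma$. Then (6.2) shows that
$$h^{\pm1}-I\ \text{ has modulus }2\epsilon_0\sigma.\tag{6.5}$$

**Step 2. The involution.** Put $T=h^{-1}Sh$. The mapping $h$ preserves $H$ and is the identity outside $H$. Hence $T=Sh$ on $H$ and $T=h^{-1}S$ outside $H$. In particular, $T$ interchanges $H$ and $-H$, and
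$$T-S=S\circ(h-I)+(h^{-1}-I)\circ S .$$
Assertion (a) of both theorems follows from (6.4) and, for Theorem 4.1, from (6.5).

If $\dim X=\infty$, the function $\psi$ of Lemma 6.1 is invariant under $h$ and $S$, and hence under $T$. For every modulus $\omega$, the function $\omega\circ\psi$ is then a coercive member of $\mathcal M_\omega(T)$.

**Step 3. Verification of (N).** Put
$$\Omega_{i,n}=\Phi_i\big(B_Z\times(0,1)\times(n,\infty)\big),\qquad K_n=X\setminus\bigcup_i(\Omega_{i,n}\cup S\Omega_{i,n}).$$
The sets $\Omega_i$ and $S\Omega_i$ are pairwise disjoint, so the sets $K_n$ cover $X$.

Let $f\in\mathcal M_\omega(T)$ in the case of Theorem 4.1, and let $f\in\mathcal M_u(T)$ in the case of Theorem 4.2. In the second case choose a modulus $\omega$ for which $f$ is $\omega$-regular. In both cases $\tau_iw$ is $\omega$-regular at no point of $D$.

Let $a>\inf f$ and $n\ge1$. The set $\{f<a\}$ is nonempty, open and $T$-invariant. It therefore meets $H$, and hence some tube $\Omega_i$. Put $F=f\circ S\circ\Phi_i$. On $D$ we have
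$$F\circ k_{\tau_iw}=f\circ S\circ h\circ\Phi_i=f\circ T\circ\Phi_i=f\circ\Phi_i .$$
Since $S$ and $\Phi_i$ are Lipschitz, both $F$ and $F\circ k_{\tau_iw}$ are $\omega$-regular. By Lemma 5.3, $F$ is a first integral. Consequently $f\circ\Phi_i=F\circ k_{\tau_iw}=F$ on $D$.

Choose $z_0\in B_Z$ such that $F(z_0,\cdot)$ takes a value less than $a$ in $Q$. Lemma 5.2 provides a function $b_0$ and a point $p_0\in Q$ with $b_0(p_0)>0$ and $F(z_0,p_0)<a$. The function $(1-\|z\|)b_0(p)$ is a bounded Lipschitz first integral on $\overline D$ which vanishes on $\partial D$. Let $b_1$ be its transfer to $X$ by $\Phi_i$, which is Lipschitz by Lemma 6.2, and put
$$b=b_1+b_1\circ S,\qquad\bar x=\Phi_i(z_0,p_0).$$

The function $b$ is bounded, nonnegative, Lipschitz and $S$-invariant. It is also $h$-invariant, because $b=b_1=b_1\circ h$ on $H=h(H)$ and $h=I$ outside $H$. Hence $b\circ T=b$. Finally, $b$ vanishes on $K_n$, $b(\bar x)>0$ and $f(\bar x)<a$.

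Thus (N) holds for $\mathcal M_\omega(T)$ in the case of Theorem 4.1. In the case of Theorem 4.2 it holds for $\mathcal M_u(T)$, and therefore for all its subsets $\mathcal M_\omega(T)$. Theorem 2.1 now gives the remaining assertions of both theorems. $\square$

## 7. The fourth result

The principle of Deville, Godefroy and Zizler [2] measures perturbations in a norm which may be stronger than the uniform norm. Our last result shows that passing to the Hölder or Lipschitz norm does not restore existence in the examples above.

**Theorem 7.1.** *Let $T$ be a continuous involution of a complete metric space, and suppose that a generic function in $\mathcal M_\omega(T)$ has no minimizer. Then there is a bounded $f_0\in\mathcal M_\omega(T)$ such that $f_0+g$ has no minimizer whenever $g$ is symmetric, has modulus $\omega/2$, and satisfies $\sup|g|\le1/4$.*

*Proof.* We use the standard metric quotient construction (see [10]). Put
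$$\rho_*(x,x')=\sup\{|f(x)-f(x')|:\ f\in\mathcal M_\omega(T)\}.$$
This pseudometric satisfies $\rho_*\le\omega\circ\rho$ and $\rho_*(x,Tx)=0$. Let $Y$ be the associated metric space. Then $\mathcal M_\omega(T)$ is isometrically identified with the set of all $1$-Lipschitz functions on $Y$ which are bounded below, and this identification preserves the existence of a minimizer.

Suppose that $Y$ is complete. Theorem 3.1, applied to the identity of $Y$ and the modulus $t$, shows that a generic member of $\mathcal M_\omega(T)$ has a minimizer. By Baire's theorem this contradicts our assumption. So the completion of $Y$ contains a point $y_*\notin Y$.

Put $f_0=\min\{1,\rho_*(\cdot,y_*)\}$. This function belongs to $\mathcal M_\omega(T)$ and is everywhere positive. If $g$ is as in the statement, then $2g\in\mathcal M_\omega(T)$. Hence $g$ extends continuously to the completion of $Y$, and $|g(x)-g(y_*)|\le f_0(x)/2$. It follows that
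$$f_0(x)+g(x)\ge g(y_*)+f_0(x)/2>g(y_*)\qquad\text{for all }x\in X.$$
On the other hand, $f_0+g$ tends to $g(y_*)$ along any sequence converging to $y_*$. Its infimum is therefore not attained. $\square$
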